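Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE DIVERGENCE OF STEEPEST DESCENT FOR AN ANALYTIC VARIATIONAL PROBLEM IN HIGH DIMENSIONS

Kantorovitch [1] proposed steepest descent both for computing minimizers and for establishing their properties, and he pointed out that it extends to non-quadratic functionals. For a regular variational problem with one unknown function the minimizer is smooth, by the theorem of De Giorgi and Nash [2, 3], and the approximations converge to it in energy. We ask whether they also converge uniformly.

It will be shown that in every sufficiently high dimension they need not even remain bounded. In our example the integrand is an entire function close to that of Dirichlet, the initial approximation is a polynomial, and the minimizer is zero. We also find the exact order, as the dimension grows, of the closeness to the Dirichlet integral which excludes such behaviour.

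The method is the following. In a smooth bounded domain $D\subset\mathbb R^n$, $n\ge2$, consider
$$I(u)=\int_D F(\nabla u)\,dx,\qquad F\in C^\infty,\quad 0<\alpha\,\mathrm{Id}\le F''\le\beta\,\mathrm{Id},$$
on functions with the boundary values of a given $u_0\in C^\infty(\bar D)$. As in [1], section 4, the gradient is taken in the Dirichlet norm, so that each step requires one Poisson equation:
$$\Delta\eta_k=\operatorname{div}F'(\nabla u_k),\quad \eta_k=0\text{ on }\partial D;\qquad u_{k+1}=u_k-\varepsilon_k\eta_k. \tag{1}$$
The number $\varepsilon_k$ minimizes $I(u_{k+1})$; if $\eta_k=0$ we put $\varepsilon_k=1/\beta$. Let $A_k$ be the mean of $F''$ on the segment from $\nabla u_k$ to $\nabla u_{k+1}$. Then
$$\Delta\eta_{k+1}=\operatorname{div}\big((\mathrm{Id}-\varepsilon_kA_k)\nabla\eta_k\big),\qquad 1/\beta\le\varepsilon_k\le1/\alpha, \tag{2}$$
the bounds following from $\int\nabla\eta_k\cdot\nabla\eta_{k+1}=0$. Moreover
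$$I(u_k)-I(u_{k+1})\ge\frac1{2\beta}\int_D|\nabla\eta_k|^2\ge\frac\alpha\beta\,\big(I(u_k)-\min I\big).$$
Thus $I(u_k)-\min I$ and $\int|\nabla\eta_k|^2$ always tend to zero geometrically.

The example will apply to every process of the form
$$u_{k+1}=u_k-\sum_{j\le k}\varepsilon_{kj}\eta_j,\qquad |\varepsilon_{kj}|\le1/\theta,\quad \varepsilon_{kk}\ge\theta>0, \tag{3}$$
however the coefficients are chosen. This includes descent with a constant step and the heavy ball method.

Let $m=\lfloor(n-1)/2\rfloor$. We write $x=(x_1,y,z)$ with $y,z\in\mathbb R^m$, adding one spare coordinate if $n$ is even, and put
$$P(x)=x_1\big(|y|^2-|z|^2\big).$$

**Theorem 1.** *For every $\theta\in(0,\frac12]$ there are numbers $M,\mu,C_0,n_0$ with the following property. Let $n\ge n_0$, let $D$ be the unit ball, and let*
$$F(p)=\frac{|p|^2}{2}-\frac{M\mu}{\sqrt n}\,P(p)\sum_{j=0}^\infty\mu^{-j}e^{-|p|^2/\mu^{2j}},\qquad u_0=M\sqrt n\,(1-|x|^2)P(x). \tag{4}$$
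*Then $F$ is entire, $|F''-\mathrm{Id}|\le C_0/\sqrt n\le\frac12$ in operator norm, and the minimizer is $u=0$. Nevertheless every process (3), and in particular the steepest descent (1), satisfies*
$$\max_{|x|\le2^{-k}}|u_k(x)|\ge\frac{2^k}{C_0\sqrt n}\qquad(k=0,1,2,\dots). \tag{5}$$

The converse statement is a variant, for the exact step, of results of Koshelev [4, 5].

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, if $n=2$ or $\beta/\alpha\le1+c_0/\sqrt n$, the approximations (1) converge to the minimizer uniformly on compact subsets of $D$, at a geometric rate.*

Let $\varkappa_n$ be the supremum of the numbers $\varkappa$ such that $\beta/\alpha\le\varkappa$ guarantees locally uniform convergence of (1) in dimension $n$. The two theorems give
$$\frac{c}{\sqrt n}\le\varkappa_n-1\le\frac{C}{\sqrt n}\qquad\text{for all sufficiently large }n,$$
with absolute constants $c,C>0$. By contrast, smoothness of the minimizer requires no restriction on $\beta/\alpha$.

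The idea of the construction is as follows. Solving Poisson's equation can magnify a field by the factor $\sqrt n$ on an inner sphere, although it never increases the energy. Suppose that $u_k$ is close to a multiple of $P$ near the origin. The $k$-th term of the series (4) acts at the radius where $|\nabla u_k|$ reaches $\mu^k$. By an algebraic identity it produces a much larger multiple of $P$ in a smaller ball, and there the next term takes over. The errors do not accumulate, because $P$ is the lowest harmonic allowed by the symmetry.

**1. Poisson's Equation in the Ball.** In this section and the next, $C$ and $c$ denote positive absolute constants. In particular they do not depend on $n$. Let $B$ be the unit ball, and let $\langle\cdot\rangle$ denote the mean value over the points $\omega$ of the unit sphere $S$. For a vector field $G\in L^2(B)$ put
$$\Gamma G=\nabla v,\quad\text{where } \Delta v=\operatorname{div}G,\ \ v\in H_0^1(B);\qquad T=n^{-1/2}\,\Gamma .$$
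We measure fields by their means over spherical shells:
$$[G]_q(r)=\Big(\int_{r/e}^r\big\langle|G(\varrho\omega)|^q\big\rangle\frac{d\varrho}{\varrho}\Big)^{1/q},\qquad \|G\|_q=\sup_{0<r\le1}[G]_q(r).$$
The index $q=2$ is omitted.

Put $t=\log r$ and expand $v=\sum rU(t)Y(\omega)$ in real orthonormal spherical harmonics. For a harmonic of degree $l$ put $\Lambda=l(l+n-2)$ and $b=l+n-1$. The fields $Y\omega$ and $\Lambda^{-1/2}\nabla_SY$ (the latter for $l\ge1$) form an orthonormal system. Denote the corresponding coefficients of $G$ by $f(t)$ and $f^*(t)$. Those of $\nabla v$ are $U'+U$ and $\sqrt\Lambda\,U$.

The equation for $v$ becomes
$$\Big(\frac d{dt}+b\Big)\big(U'-(l-1)U-f\big)=-lf-\sqrt\Lambda f^*,\qquad U(0)=0 .$$
Finiteness of the energy excludes the homogeneous solution $e^{-bt}$. For $l=0$ this gives $U'+U=f$. For $l\ge1$ it gives
$$w=f-K_-\big(lf+\sqrt\Lambda f^*\big),\qquad U=-K_+w,\qquad U'+U=lU+w, \tag{6}$$
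where
$$K_+h(t)=\int_t^0e^{-(l-1)(\tau-t)}h(\tau)\,d\tau,\qquad K_-h(t)=\int_{-\infty}^te^{-b(t-\tau)}h(\tau)\,d\tau .$$

**Lemma 1.** *Let $-\frac12\le\gamma\le3$ and $[G](r)\le r^\gamma$ for $0<r\le1$. Then the part $G_1$ of $\Gamma G$ formed by the degrees $l\ge\gamma+\frac32$ satisfies $[G_1](r)\le C\sqrt n\,r^\gamma$.*

*Proof.* For sequences $h(t)$ of coefficients use the norm
$$\sup_{t\le0}e^{-\gamma t}\Big(\int_{t-1}^t|h|_{\ell^2}^2\,d\tau\Big)^{1/2}.$$
We claim that $bK_-$, on the degrees $l\ge1$, and $lK_+$, on the degrees $l\ge\gamma+\frac32$, have norm at most $C$.

Cut the kernels into the pieces $j\le|t-\tau|\le j+1$, $j\ge0$. The $j$-th piece of $bK_-$ has integral at most $e^{-2j}$. That of $lK_+$ has integral at most $Ce^{-\gamma j-j/2}$, since $l-1-\gamma\ge\max(\frac12,\,l/9)$. These bounds do not depend on $l$, so by Young's inequality they bound the pieces as operators on $\ell^2$-valued $L^2$.

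On $[t-1,t]$ each piece involves the values of $h$ on an interval of length two only. If $h$ has norm one, its $L^2$ norm on that interval is at most $Ce^{\gamma(t-j)}$ for $K_-$ and $Ce^{\gamma(t+j)}$ for $K_+$. Summation over $j$ proves the claim.

The lemma now follows from (6), because $l\le\sqrt\Lambda\le\min(b,\,l\sqrt n)$. ∎

We show next that the full factor $\sqrt n$ is not attained by fields concentrated on small sets. For this we use the inequality
$$\langle Y^4\rangle^{1/4}\le3^{l/2}\langle Y^2\rangle^{1/2}, \tag{7}$$
valid in every dimension for spherical harmonics of degree $l$. It is a case of the hypercontractivity of the Poisson semigroup [6].

**Lemma 2.** *For each $\sigma>0$ there is $N(\sigma)\ge1$ such that, if $n\ge N(\sigma)$ and $\Gamma G$ contains only degrees $l\ge3$, then*
$$\|TG\|\le\sigma\|G\|+N(\sigma)\|G\|_{4/3}.$$

*Proof.* Use the preceding bounds with $\gamma=0$. The radial coefficients $lU+w$ contribute at most $C\|G\|$ to $\|\Gamma G\|$. The tangential coefficients are
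$$\sqrt\Lambda\,U=-\sqrt\Lambda\,K_+f+\sqrt\Lambda\,K_+K_-\big(lf+\sqrt\Lambda f^*\big).$$
The last term also contributes at most $C\|G\|$, since $\Lambda\le lb$.

Fix $L\ge3$. For $l>L$ we have $\sqrt\Lambda\le l(1+\sqrt{n/L})$, so these degrees of the first term contribute at most $C(1+\sqrt{n/L})\|G\|$.

For $3\le l\le L$, by (7) and duality, the vector of coefficients $f(t)$ of degree $l$ has length at most $3^{l/2}\langle|G(e^t\omega)|^{4/3}\rangle^{3/4}$. The kernel of $K_+$ is at most $e^{-2(\tau-t)}$, so the corresponding vector $K_+f(t)$ has length at most $C3^{l/2}\|G\|_{4/3}$. Altogether
$$\|TG\|\le C\big(n^{-1/2}+L^{-1/2}\big)\|G\|+CL^23^{L/2}\|G\|_{4/3}.$$
It remains to choose $L$ according to $\sigma$. ∎

**2. A Cubic Form which Reproduces Itself.** Put
$$\varphi(p)=P(p)e^{-|p|^2},\qquad g=\varphi',\qquad Z=\sqrt n\,\nabla P,\qquad Z_\rho(x)=Z(x/\rho)=\rho^{-2}Z(x).$$
The map $g$ is even. Since $|P|\le|p|^3$, $|P'|\le2|p|^2$ and $|P''|\le4|p|$, we have
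$$|g(p)|\le C|p|^2e^{-|p|^2/2},\qquad |g'(p)|\le C|p|e^{-|p|^2/2}. \tag{8}$$

Consider the group generated by the orthogonal transformations of $y$ and of $z$, the exchange of $y$ and $z$, and the changes of sign of $x_1$ and of the spare coordinate. Each element $O$ satisfies $P(Ox)=\chi(O)P(x)$ with $\chi(O)=\pm1$. Call a function *symmetric* if $v(Ox)=\chi(O)v(x)$, and a field *symmetric* if $G(Ox)=\chi(O)\,OG(x)$.

Gradients of symmetric functions are symmetric, and a symmetric $G$ gives a symmetric $v$ in section 1. Also $g(G)$ is symmetric whenever $G$ is, because $\varphi(\chi(O)Op)=\varphi(p)$.

A symmetric polynomial depends on $y,z$ only through $|y|^2,|z|^2$. It is therefore the product of $P$ and an even polynomial. The form $P$ is itself harmonic. Hence *a symmetric function contains only the degrees $3,5,7,\dots$, and its only harmonic of degree $3$ is $P$.*

The moments of the sphere give
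$$\langle P^2\rangle=\frac{4m}{n(n+2)(n+4)},\qquad\langle|\nabla P|^2\rangle=\frac{12m}{n(n+2)} .$$
Put $\nu=\langle(nP)^2\rangle^{1/2}$. Applying (7) to $P$ and to the components of $Z$, we find
$$c\le\nu\le C,\qquad\langle(nP)^4\rangle\le C,\qquad\langle|Z|^4\rangle\le C. \tag{9}$$

Let $\hat x$ be $x$ with the spare coordinate, if any, replaced by zero. From $\nabla P=(|y|^2-|z|^2,\ 2x_1y,\ -2x_1z)$ we obtain the identities on which the example rests:
$$P'(\nabla P(x))=4P(x)\,\hat x,\qquad P(\nabla P(x))=4P(x)^2. \tag{10}$$
Together with $x\cdot\nabla P=3P$ they give
$$g(Z(x))\cdot x=e^{-|Z(x)|^2}\big(4nP(x)|\hat x|^2-24n^2P(x)^3\big). \tag{11}$$

**Lemma 3.** *There are absolute constants $\sigma_0>0$ and $n_1$ with the following property. Let $n\ge n_1$ and $0<\rho\le1$. Let $H$ be a symmetric field such that $|H|\le\sup|g|$ and*
$$[H-g(Z_\rho)](r)\le\sigma_0(r/\rho)^3\qquad(0<r\le1).$$
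*Then $\|TH\|\le C$, and there is a number $a$ with $c\le a\le C$ such that*
$$[TH+aZ_\rho](r)\le C(r/\rho)^3\qquad(0<r\le1). \tag{12}$$

*Proof.* Write $s=r/\rho$. By (8) and (9), $[g(Z_\rho)](r)\le C\min(1,s^4)$. Hence $[H](r)\le C\min(1,s^3)$. Lemma 1 with $\gamma=0$ gives $\|TH\|\le C$. With $\gamma=3$ it shows that the degrees $l\ge5$ contribute at most $Cs^3$ to (12).

There remains the harmonic $Y=nP/\nu$. Let $f,w,U$ be its coefficients in (6) for $G=H$, regarded as functions of $s$. For $l=3$ we have $(l+\sqrt\Lambda)/b\le Cn^{-1/2}$. By the bounds for $K_-$, the quadratic means of $w$ and of $w-f$ over a shell are at most $C\min(1,s^3)$ and $Cn^{-1/2}\min(1,s^3)$ respectively. Therefore
$$U=-a_0s^2+\tilde U,\qquad a_0=\int_0^{1/\rho}w(\xi)\frac{d\xi}{\xi^3},\qquad \tilde U=s^2\int_0^sw(\xi)\frac{d\xi}{\xi^3},$$
with $|a_0|\le C$ and $|\tilde U|\le Cs^3$.

The term $-a_0s^2$ contributes exactly $-(a_0/\nu)Z_\rho$ to $TH$. The remainder has coefficients $n^{-1/2}(3\tilde U+w)$ and $n^{-1/2}\sqrt\Lambda\,\tilde U$, and so contributes at most $Cs^3$. This proves (12) with $a=a_0/\nu$.

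It remains to bound $a_0$ from below. Let $f_0$ be the radial coefficient of $g(Z_\rho)$ along $Y$. The shell means of $f-f_0$ are at most $C\min(1,\sigma_0s^3)$. Hence
$$\Big|a_0-\int_0^{1/\rho}f_0(s)\frac{ds}{s^3}\Big|\le C\big(n^{-1/2}+\sigma_0^{2/3}\big).$$
By (11),
$$\nu f_0(s)=4s^4\big\langle(nP)^2|\hat\omega|^2e^{-s^4|Z|^2}\big\rangle-\frac{24s^8}{n}\big\langle(nP)^4e^{-s^4|Z|^2}\big\rangle .$$

The subset of $S$ where $|Z|>R$ or $|\hat\omega|^2<\frac12$ has normalized measure at most $C(R^{-2}+n^{-1})$. By (9) and the Cauchy–Schwarz inequality, it carries at most half of $\langle(nP)^2\rangle$ once $R$ and $n$ exceed absolute constants. So the first mean value is at least $c$ for $s\le1$, and it is non-negative for every $s$. Since also $|f_0|\le C$, we get
$$f_0(s)\ge cs^4\mathbf 1_{\{s\le1\}}-C\min(1,s^8/n).$$
As $1/\rho\ge1$, it follows that $a_0\ge c-C(n^{-1/4}+\sigma_0^{2/3})$. The lemma is proved on taking $\sigma_0$ small and $n_1$ large. ∎

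**3. The Divergent Process.** We now prove Theorem 1. In this section $C$ and $c$ depend only on $\theta$. The parameters are chosen in the following order, with $N$ taken from Lemma 2.

* $M\ge2$ is large in terms of $\theta$.
* $\delta>0$ satisfies $N(M^{-2})\,\delta^{1/4}\le M^{-2}$.
* $\mu$ satisfies $N(\delta M^{-4})\,M^3\mu^{-1/2}\le\delta M^{-2}$. In particular $\mu\ge M^{10}/\delta^2$.
* $n_0$ exceeds $n_1$ and both of these values of $N$, and is large in terms of $M$ and $\mu$.

The series (4) converges locally uniformly in $\mathbb C^n$, so $F$ is entire. Its derivative is
$$F'(p)=p-\frac{M\mu}{\sqrt n}\sum_{j\ge0}\mu^jg(p/\mu^j).$$
Since $\mu\ge2$, the sum $\sum_{j\in\mathbb Z}\tau\mu^{-j}\exp(-\tau^2\mu^{-2j}/2)$ is bounded by an absolute constant for $\tau\ge0$. Thus (8) gives $|F''-\mathrm{Id}|\le CM\mu/\sqrt n\le\frac12$. As $F'(0)=0$, the minimizer is zero. By (2), the steepest descent is a process of the form (3).

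Put $W_k=\mu^{-k}\nabla u_k$. We prove by induction that $W_k=V_k+E_k$, where $V_k,E_k$ are symmetric fields and, for some $\rho_k\in(0,1]$ and some choice of sign,
$$\|V_k\|\le M^2,\qquad[V_k\mp Z_{\rho_k}](r)\le M^{-1/3}(r/\rho_k)^3\quad(0<r\le1),\qquad\|E_k\|\le\delta. \tag{13}$$

For $k=0$ take $E_0=0$ and $\rho_0=M^{-1/2}$. Then
$$V_0=Z_{\rho_0}-M\big(|x|^2Z+2\sqrt n\,Px\big).$$
Hence $\|V_0\|\le CM$ and $[V_0-Z_{\rho_0}](r)\le CMr^4\le CM^{-1/2}(r/\rho_0)^3$. So (13) holds for $k=0$.

Suppose that (13) holds up to the index $k$, which we omit from $W,V,E,\rho$. By (1),
$$\mu^{-k-1}\nabla\eta_k=\frac W\mu-M\,T\sum_{i\ge-k}\mu^ig(W/\mu^i). \tag{14}$$
Write the sum as $H+H_1+H_2$, where
$$H=\begin{cases}g(W),&|x|>\delta^{1/4}\rho,\\ g(V),&|x|\le\delta^{1/4}\rho,\end{cases}\qquad H_1=g(W)-H,\qquad H_2=\sum_{i\ge-k,\ i\ne0}\mu^ig(W/\mu^i).$$
All three fields are symmetric. We estimate them in turn, again writing $s=r/\rho$.

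*The field $H$.* Since $g$ is even and Lipschitz,
$$[H-g(Z_\rho)](r)\le CM^{-1/3}s^3+C\delta\,\mathbf 1_{\{s>\delta^{1/4}\}}\le C\big(M^{-1/3}+\delta^{1/4}\big)s^3\le\sigma_0s^3 .$$
So Lemma 3 applies to $H$.

*The field $H_1$.* By (8),
$$|H_1|\le C|E|\min(1,|V|+|E|)\le C|E|\,(|V|+|E|)^{1/2}.$$
In particular $\|H_1\|\le C\delta$. A shell meeting the support of $H_1$ has $s\le e\delta^{1/4}$, and on such a shell (13) gives $[V]\le C\delta^{1/2}$. By Hölder's inequality,
$$[H_1]_{4/3}\le C[E]\,([V]+[E])^{1/2}\le C\delta^{5/4}.$$
Lemma 2 with $\sigma=M^{-2}$ and the choice of $\delta$ give $\|TH_1\|\le C\delta M^{-2}$.

*The field $H_2$.* The terms with $i<0$ have sum at most $C/\mu$. The sum of those with $i>0$ is at most $C|W|$, by (8) and the series bound used for $F''$. It is also at most $C\mu^{-1/2}|W|^{3/2}$, because $|g(p)|\le C|p|^{3/2}$. Since $\|W\|\le2M^2$, we obtain
$$\|H_2\|\le CM^2,\qquad\|H_2\|_{4/3}\le CM^3\mu^{-1/2}.$$
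Lemma 2 with $\sigma=\delta M^{-4}$ and the choice of $\mu$ give $\|TH_2\|\le C\delta M^{-2}$.

These estimates hold at every index $j\le k$. With (14) they show that $\|\nabla\eta_j\|\le CM\mu^{j+1}$ for $j\le k$. By (3) we have $W_{k+1}=V_{k+1}+E_{k+1}$, where
$$V_{k+1}=\varepsilon_{kk}M\,TH,$$
$$E_{k+1}=(1-\varepsilon_{kk})\frac W\mu+\varepsilon_{kk}M\,T(H_1+H_2)-\mu^{-k-1}\sum_{j<k}\varepsilon_{kj}\nabla\eta_j .$$
Both fields are symmetric, and for large $M$
$$\|V_{k+1}\|\le CM\le M^2,\qquad\|E_{k+1}\|\le C\Big(\frac{M^2}\mu+\frac\delta M+\frac M\mu\Big)\le\frac{C\delta}M\le\delta .$$

With the number $a$ of Lemma 3 put $\rho_{k+1}=(\varepsilon_{kk}Ma)^{-1/2}\rho_k$. Then $\varepsilon_{kk}MaZ_{\rho_k}=Z_{\rho_{k+1}}$ and
$$cM^{-1/2}\le\rho_{k+1}/\rho_k\le CM^{-1/2}\le\tfrac12. \tag{15}$$
From (12) we get
$$[V_{k+1}+Z_{\rho_{k+1}}](r)\le CM(r/\rho_k)^3\le CM^{-1/2}(r/\rho_{k+1})^3\le M^{-1/3}(r/\rho_{k+1})^3 .$$
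This completes the induction.

To pass from $\nabla u_k$ to $u_k$, take $Y=nP/\nu$ and $\Lambda=3(n+1)$. On the shell $\rho_k/e\le r\le\rho_k$ consider the coefficients along $\Lambda^{-1/2}\nabla_SY$. That of $Z_{\rho_k}$ equals $\nu\sqrt{\Lambda/n}\,(r/\rho_k)^2\ge c$. That of $W_k$ equals $\sqrt\Lambda\,\mu^{-k}r^{-1}\langle u_k(r\omega)Y\rangle$.

By (13) these two coefficients differ, up to sign, by at most $M^{-1/3}+\delta$ in quadratic mean. Consequently, by (15),
$$\max_{|x|\le\rho_k}|u_k|\ge\frac{c\,\mu^k\rho_k}{\sqrt n}\ge\frac{c}{\sqrt{nM}}\Big(\frac{c\mu}{\sqrt M}\Big)^k\ge\frac{c\,2^k}{\sqrt{nM}} .$$
Since $\rho_k\le2^{-k}$, this is (5) with $C_0=CM\mu$. Theorem 1 is proved. ∎

By (2), the Dirichlet norm of $\eta_k$ in the steepest descent for this example is multiplied at each step by at most $\beta/\alpha-1=O(n^{-1/2})$. The energy thus indicates very rapid convergence while the approximations grow without bound.

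**4. Cases of Uniform Convergence.** We now prove Theorem 2. Since $u_k=u_0-\sum_{j<k}\varepsilon_j\eta_j$ with bounded $\varepsilon_j$, it suffices to show that $\eta_k$ tends to zero geometrically, uniformly on compact subsets. All the $\eta_k$ are smooth, and their Dirichlet norms tend to zero geometrically.

Let $n=2$. By (2) and the $L^4$ estimate for Poisson's equation, the norm of $\nabla\eta_k$ in $L^4(D)$ grows at most geometrically. By Hölder's inequality its norm in $L^q(D)$ then tends to zero geometrically for $q>2$ close to $2$. Sobolev's embedding gives the assertion.

Let $\beta/\alpha\le1+c_0/\sqrt n$. Take any ball of radius $d$ contained in $D$, rescale it to $B$, and put
$$X_k=\sup_{0<r\le1}r^{1/2}[\nabla\eta_k](r).$$
In this ball (2) gives $\nabla\eta_{k+1}=\Gamma G+\nabla h$, where $G=(\mathrm{Id}-\varepsilon_kA_k)\nabla\eta_k$ and $h$ is harmonic. Here $|G|\le(\beta/\alpha-1)|\nabla\eta_k|$.

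The energy of $h$ does not exceed that of $\eta_{k+1}$, and the spherical means of $|\nabla h|^2$ are non-decreasing in the radius. Lemma 1 with $\gamma=-\frac12$, together with the formula for $l=0$, therefore yields
$$X_{k+1}\le C\sqrt n\,(\beta/\alpha-1)\,X_k+C(n,d)\,\|\nabla\eta_{k+1}\|_{L^2(D)},$$
where $C$ is absolute. If $Cc_0\le\frac12$, then $X_k$ tends to zero geometrically, uniformly in the centre of the ball.

Summation over shells bounds the integral of $|\nabla\eta_k|^2$ over the concentric ball of radius $r$ by $C(n)X_k^2r^{n-1}$. By Morrey's Dirichlet growth theorem, such a bound at all centres controls the local Hölder seminorm of exponent $\frac12$. Together with the decay of $\eta_k$ in $L^2(D)$, this gives the assertion. ∎

We conclude with the relation to earlier work and with what remains open. Convergence in energy of processes such as (1) is classical; see [7, 8].

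The closest results are those of Koshelev [4, 5], who used the process with a constant step to prove regularity theorems. His condition for Hölder continuity is
$$\frac{\beta-\alpha}{\beta+\alpha}\Big(1+\frac{(n-2)^2}{n-1}\Big)^{1/2}<1;$$
a recent account is in [9]. Lemma 1 is an inequality of his type, and section 4 follows his method. His condition is sharp for linear systems with measurable coefficients, because the solution itself may be singular. Singular minimizers also occur for smooth uniformly convex functionals of vector functions [10]. Theorem 1 shows that a condition of the same order in $n$ is needed for the approximations even with one unknown function and analytic data, where no singular minimizer exists.

The first identity (10) is the adjoint identity of a cubic Jordan algebra. Cubic forms connected with such algebras have been used to construct singular solutions of fully nonlinear equations [11]. The idea of forcing blow-up by a configuration which rebuilds itself at a smaller scale was used, for a different equation, by Tao [12].

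We have not computed $n_0$, and the proof would give a very large value. Whether $\varkappa_n$ is finite for $3\le n<n_0$ is left open. The argument also requires symmetric initial data and steps bounded below. It does not decide what happens for generic data, or for the continuous gradient flow in a fixed dimension.
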